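\documentclass[twoside,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large The Price of Trust: Boolean Matrix Factorizations\\ without a Significant Tile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural way to make a Boolean matrix factorization trustworthy is to keep only those tiles which are denser than noise. We prove that this principle can lose the whole factorization. For every density $p$ and every $\eps>0$, we construct $n\times n$ matrices of density $p+o(1)$ which agree with a Boolean product of rank $(\log n)^{O(\log\log n)}$ on all but $\eps n^2$ entries, although no submatrix of any shape is significantly denser than $p+o(1)$. On these matrices, factorizations with dense tiles need rank $\Omega(n)$, and nonnegative factorizations of rank $o(n/\log^2 n)$ are asymptotically no better than a constant. At constant error, insisting on dense tiles raises the rank from $r$ to $\exp(r^{\Theta(1)})$ in the worst case. We then show that false discovery control is cheap when each tile is tested on the area which it alone covers. A pruning rule controls the false discovery rate at level $q$ after any algorithm and under any overlap. It adds $O(r(m+n)/q)$ errors on an $m\times n$ matrix, which is optimal among rules that select tiles.
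\end{abstract}

\section{Introduction}
A Boolean matrix factorization (BMF) summarizes a binary dataset as a union of rectangles, called tiles. An algorithm will return tiles even if its input is pure noise, so the user has to decide which of them to believe. Hess, Piatkowski and Morik~\cite{hpm} cast this decision as a problem of false discovery rate (FDR) control. They bound the probability that noise contains a tile of the observed density or coherence, and they discard every tile for which the bound is too large.

Such a filter is useful only if good factorizations survive it. A factorization with small error covers mostly ones, and so one expects its tiles to consist mostly of ones. This expectation is made explicit in~\cite{hpm}, where it is supported by a lemma: in a minimizer of the error, every tile has density at least $1/2$ on the area which no other tile covers. The same expectation underlies methods which assemble a factorization from dense tiles, and methods which relax BMF to nonnegative factorization. One might hope that overlap is a technicality here, and that a good factorization can always be traded for one with dense tiles and moderately larger rank.

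We show that this is false, by nearly the largest possible margin. For example, there are $n\times n$ matrices with about $10\%$ ones which have the following two properties. First, $n^{o(1)}$ tiles cover all the ones, and $99\%$ of the covered entries are ones. Second, \emph{every} rectangle whose area is much larger than $n$ contains at most $10\%+o(1)$ ones. In particular, the large tiles of this very accurate factorization are no denser than randomly chosen rectangles. This is possible because tiles can share their mistakes. Their ones lie in different places, while their zeros pile up on a small set of entries, and the Boolean product pays for each such entry only once.

Our main contributions are:
\begin{itemize}
\item the construction of matrices which are close to Boolean rank $(\log n)^{O(\log\log n)}$ and satisfy, for all tiles at once, the density and coherence bounds of Bernoulli noise (Theorem~\ref{thm:main});
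\item the consequences for tile-wise tests and for nonnegative relaxations (Corollaries~\ref{cor:tests} and~\ref{cor:nmf}), with lower and upper bounds of the form $\exp(r^{\Theta(1)})$ on the price of dense tiles (Theorem~\ref{thm:price});
\item a Boolean approximation of rank $n^{1/2+o(1)}$ of the Walsh--Hadamard matrix, which shows that BMF can explain data on which the singular value decomposition finds nothing (Theorem~\ref{thm:hadamard});
\item a filter which controls the FDR under arbitrary overlap, together with a proof that its loss in accuracy has the optimal order (Theorems~\ref{thm:fdr} and~\ref{thm:fdrlower}).
\end{itemize}
None of the results relies on a complexity assumption.

\section{Background}\label{sec:background}
For a matrix $D$, we write $|D|$ for the sum of its absolute entries, $\|D\|$ for its Frobenius norm and $\langle\cdot,\cdot\rangle$ for the associated inner product. Inequalities between matrices are entrywise, $\mathbf 1$ is the all-ones matrix, and $\overline D=\mathbf 1-D$. We put $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. For $\theta\in(0,1)$ and $\delta\in[0,1]$, let
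\[
\kl_+(\delta,\theta)=\delta\ln\frac{\delta}{\theta}+(1-\delta)\ln\frac{1-\delta}{1-\theta}\quad\text{if }\delta>\theta,
\]
and $\kl_+(\delta,\theta)=0$ otherwise. This function is nonincreasing in $\theta$, and Pinsker's inequality gives $\kl_+(\delta,\theta)\ge 2(\delta-\theta)_+^2$.

\subsection{Boolean Products and Tiles}
Let $D\in\{0,1\}^{m\times n}$. A \emph{tile} is a set $A\times B$, where $A$ is a set of $a$ rows and $B$ is a set of $b$ columns. Its \emph{area} is $ab$. The \emph{density} $\delta$ of a nonempty tile is the fraction of its entries at which $D$ equals one. A factorization of rank $r$ is a pair $X\in\{0,1\}^{n\times r}$, $Y\in\{0,1\}^{m\times r}$. The $s$-th columns of $Y$ and $X$ indicate the $s$-th tile, and the Boolean product $Y\odot X^\top$ indicates the union of all $r$ tiles. BMF asks for a factorization of given rank which minimizes the error
\[
L(X,Y)=|D-Y\odot X^\top|.
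\]
The \emph{Boolean rank} of a matrix is the least rank at which the error can be zero.

\subsection{Testing Tiles One at a Time}
In the model of~\cite{hpm}, the data arises from a Boolean product $M$. A Bernoulli matrix $N_+$ turns some zeros of $M$ into ones, and a matrix $N_-$ turns some ones of $M$ into zeros. The bounds of~\cite{hpm} make no assumption on $N_-$. A tile is a false discovery if at most a fraction $t$ of it lies in $M$. Given an estimate $\hat p$ of the parameter of $N_+$, the \emph{density test} accepts a tile at level $q<1$ if
\begin{equation}\label{eq:denstest}
\binom ma\binom nb\exp\left(-2ab\,(\delta-t-\hat p)_+^2\right)\le q .
\end{equation}
Let $\eta(D)$ be the largest inner product of two distinct columns of $D$. The \emph{coherence test} evaluates $\eta$ on the restriction of $D$, or of $D^\top$, to the tile. We only need one of its properties: it accepts no tile if $\eta(D)\le\hat p^2m$ and $\eta(D^\top)\le \hat p^2n$.

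\section{Hiding a Factorization from Every Tile}\label{sec:main}
We first make precise what it means that no tile is denser than noise.

\begin{Definition}[$\theta$-flat]
A matrix $D\in\{0,1\}^{n\times n}$ is \emph{$\theta$-flat} if every nonempty tile, of size $a\times b$ and density $\delta$, satisfies
\begin{equation}\label{eq:flat}
ab\cdot\kl_+(\delta,\theta)\le\ln\left(n^3\binom na\binom nb\right).
\end{equation}
\end{Definition}

This is the property which the Chernoff bound and the union bound guarantee, with probability at least $1-1/n$, for a Bernoulli matrix with parameter $\theta$. For $n\ge13$, the right side of~\eqref{eq:flat} is at most $2n$. Hence every nonempty tile of a $\theta$-flat matrix satisfies
\begin{equation}\label{eq:flat2}
\delta\le\theta+\sqrt{n/(ab)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$ and $0<\eps\le\min\{p,1-p\}/2$. There are constants $C$ and $n_0$ such that for all $n\ge n_0$ and all $\xi\in(0,\eps/2]$ there are binary $n\times n$ matrices $D\le M$ with the following properties.
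\begin{enumerate}[(i)]
\item $M$ has Boolean rank at most $\exp\left(C\ln^2(\xi^{-1}\ln n)\right)$, and $|M-D|\le\eps n^2$.
\item The density of $D$ differs from $p$ by at most $\xi+n^{-1/3}$.
\item $D$ is $(p+\xi)$-flat, and $\overline D$ is $(1-p+\eps)$-flat.
\item Both $\eta(D)$ and $\eta(D^\top)$ are at most $(p+\xi)^2n+\sqrt{2n\ln n}$.
\end{enumerate}
In particular, $\xi=1/\ln n$ gives rank $(\ln n)^{O(\ln\ln n)}$.
\end{theorem}

The proof has three steps. We construct a function whose nonzero values have short certificates, but whose mean can hardly be raised by fixing a few variables. We then replace each variable by an inner product of a row label and a column label. This turns certificates into tiles, and it makes an arbitrary rectangle no more powerful than fixing a few variables. Finally, we draw the labels of $n$ rows and $n$ columns at random.

\subsection{Certificates Which Do Not Raise the Mean}
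Let $w$ be a power of two, let $\F$ be the field with $w$ elements, and let $z$ be uniform on $\F^N$.

\begin{Definition}[$\theta$-capped]
A function $f\colon\F^N\to[0,1]$ is \emph{$\theta$-capped} if
\[
\E[f(z)\mid z_I=v]\le\theta+|I|/w\qquad\text{for all }I\subseteq[N]\text{ and }v\in\F^I .
\]
\end{Definition}

The condition is void for $|I|>w$. The idea of the construction is as follows. Suppose that a group of variables contains $\lambda$ zeros on average, and let $h$ be a large multiple of $\lambda$. Given that there are at least $h$ zeros, there are most likely exactly $h$. Given that $h$ \emph{specified} variables are zero, there are most likely more than $h$. The next lemma quantifies both effects.

\begin{lemma}\label{lem:binom}
For every $\kappa\in(0,1)$ there are $c>0$ and $\lambda_0$ such that the following holds for all integers $\lambda\ge\lambda_0$, $w\ge3\lambda$ and $(\lambda-1)w\le u\le\lambda w$. Let $W$ be binomial with $u$ trials and success probability $1/w$.
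\begin{enumerate}[(a)]
\item For every integer $i$, we have $\PP(W=i)\le\kappa\,\PP(W>i)+e^{-c\lambda}$.
\item If $u=\lambda w$ and $h=H\lambda$ for an integer $4\le H\le w$, then
\[
(4H^H)^{-\lambda}\le\PP(W=h)\le e^{-c\lambda}\qquad\text{and}\qquad\PP(W>h)\le\frac4H\,\PP(W=h).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $T=\lceil2/\kappa\rceil$, $\gamma=1/(4T)$ and $c=\gamma^2/3$. Since $\E W\le\lambda$, the Chernoff bound gives $\PP(W\ge(1+\gamma)\lambda)\le e^{-c\lambda}$. This proves (a) for $i\ge(1+\gamma)\lambda$, and it proves the upper bound on $\PP(W=h)$. For $i<0$, statement (a) is trivial.

Let $0\le i<(1+\gamma)\lambda$ and $i\le j<i+T$. If $\lambda_0$ is large enough, then $j\le w$ and
\[
\frac{\PP(W=j+1)}{\PP(W=j)}=\frac{u-j}{(j+1)(w-1)}\ge\frac{\lambda-2}{(1+\gamma)\lambda+T}\ge1-2\gamma .
\]
As $(1-2\gamma)^T\ge1/2$, we obtain $\PP(W>i)\ge(T/2)\,\PP(W=i)$, and (a) follows.

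For $j\ge h$, the same ratio is at most $2/H$. Summing the geometric series bounds $\PP(W>h)$. Finally, $\binom uh\ge(u/h)^h$ and $(1-1/w)^w\ge1/4$ yield $\PP(W=h)\ge(\lambda/h)^h4^{-\lambda}$.
\end{proof}

Now split the $N=Ku$ variables into $K$ groups of size $u$. Let $Z(z)$ be the largest number of zeros in any one group.

\begin{lemma}\label{lem:function}
Let $p\in(0,1)$ and $0<\alpha\le\min\{p,1-p\}/4$. For every sufficiently large power of two $w$ there are positive integers $K,u,h$, with $N=Ku\le w^{O(1)}$ and $h=O(\ln w)$, such that
\[
f(z)=\begin{cases}0&\text{if }Z(z)<h,\\ 1&\text{if }Z(z)=h,\\ p-\alpha&\text{if }Z(z)>h\end{cases}
\]
is $p$-capped, $1-f$ is $(1-p+\alpha)$-capped, $p-1/w\le\E f\le p$, and $\PP(Z>h)\le\alpha$. The implied constants depend only on $p$ and $\alpha$.
\end{lemma}
\begin{proof}
Take $c$ from Lemma~\ref{lem:binom} for $\kappa=\alpha/2$, and put
\[
\lambda=\left\lceil\frac{2\ln w}{c}\right\rceil,\quad c_p=\ln\frac2{1-p},\quad H=\left\lceil\frac{4(c_p+1)}{\alpha}\right\rceil,\quad u=\lambda w,\quad h=H\lambda .
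\]
Let $\nu$ be the probability that a given group has exactly $h$ zeros, and let $\nu'$ be the probability that it has more. By Lemma~\ref{lem:binom}(b), we have $w^{-O(1)}\le\nu\le w^{-2}$ and $\nu'\le\alpha\nu/(c_p+1)\le\nu$.

\emph{The number of groups.} Let $p_j$ be the mean of $f$ when there are $j$ groups, with $p_0=0$. An additional group changes the value of $f$ only if it has at least $h$ zeros, so $|p_{j+1}-p_j|\le2w^{-2}$. Put $J=\lceil c_p/\nu\rceil$. With at most $J$ groups, we have $\PP(Z>h)\le J\nu'\le\alpha$. With exactly $J$ groups, we also have $\PP(Z<h)\le(1-\nu)^J\le(1-p)/2$. Therefore $p_J\ge1-(1-p)/2-\alpha>p$. Choose $K$ so that $K+1$ is the first index with $p_{K+1}>p$. Then $1\le K<J\le w^{O(1)}$, and
\begin{equation}\label{eq:pK}
p-2(k+1)w^{-2}\le p_{K-k}\le p\qquad(0\le k\le K).
\end{equation}
This proves all claims except the two caps.

\emph{The caps.} Condition on $z_I=v$, where $|I|\le w$. Let $k\le|I|$ be the number of groups which meet $I$, and let $W_1,\dots,W_k$ be their numbers of zeros. Conditionally, these variables are independent. Each is a constant plus a binomial variable to which Lemma~\ref{lem:binom}(a) applies. Let $Z'$ be their maximum, with $Z'=0$ if $k=0$. With all probabilities conditional,
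\begin{align*}
\PP(Z'=h)&\le\sum_{i=1}^k\PP(W_i=h)\prod_{j\ne i}\PP(W_j\le h)\\
&\le\kappa\sum_{i=1}^k\PP(W_i>h)\prod_{j\ne i}\PP(W_j\le h)+kw^{-2}
\;\le\;\kappa\,\PP(Z'>h)+|I|w^{-2}.
\end{align*}
The last step holds because the second sum adds the probabilities of disjoint events, each of which implies $Z'>h$.

Put $p^*=p_{K-k}$. For large $w$, Eq.~\eqref{eq:pK} gives $p-\alpha/2\le p^*\le p$. The mean of $f$ equals $p^*$ given $Z'<h$. It lies in $[p-\alpha,1]$ given $Z'=h$, and it equals $p-\alpha\le p^*-\kappa$ given $Z'>h$. Hence
\[
p-\alpha\le\E[f\mid z_I=v]\le p^*+\PP(Z'=h)-\kappa\,\PP(Z'>h)\le p+|I|w^{-2}.\qedhere
\]
\end{proof}

\subsection{From Variables to Rectangles}
Let $d$ be the least integer for which $Q=w^d$ is at least $\max\{e^{20},(2Nw^2)^{5/2}\}$. Put $\Sigma=\F^d$ and $\Omega=\Sigma^N$. For \emph{labels} $x,y\in\Omega$, define
\[
G(x,y)=(x_e\cdot y_e)_{e\in[N]}\in\F^N,
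\]
where the dot is the standard bilinear form on $\F^d$. The following lemma is an averaged form of the principle that rectangles behave like nonnegative juntas, which is due to G\"o\"os et al.~\cite{glmwz}. The splitting argument follows~\cite{gpw}. We include a proof because we need a large field and only an inequality between means.

\begin{lemma}\label{lem:lift}
Let $x$ and $y$ be independent and uniform on $\Omega$.
\begin{enumerate}[(a)]
\item Every $v\in\F^N$ satisfies $\PP(G(x,y)=v)\le(1+1/w)\,w^{-N}$.
\item If $f$ is $\theta$-capped and $\cA\times\cB\subseteq\Omega^2$ has probability $\mu>0$, then
\[
\E\left[f(G(x,y))\mid x\in\cA,\ y\in\cB\right]\le\theta+\frac{1+\ln(1/\mu)}{w}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq[N]$, let $G_J$ be the analogue of $G$ on $\Sigma^J\times\Sigma^J$. Call a nonempty set $\cA\subseteq\Sigma^J$ \emph{spread} if a uniform $x\in\cA$ satisfies $\PP(x_I=\bar x)\le Q^{-0.9|I|}$ for all nonempty $I\subseteq J$ and all $\bar x\in\Sigma^I$.

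Suppose that $x$ and $y$ are independent and uniform on two spread sets. Let $\chi$ be a nontrivial additive character of $\F$, and let $s\in\F^J$ have support $I\neq\emptyset$. The matrix with entries $\chi(\sum_{e\in I}s_e\,\bar x_e\cdot\bar y_e)$, indexed by $\bar x,\bar y\in\Sigma^I$, has orthogonal rows. Its spectral norm is therefore $Q^{|I|/2}$. The probability vectors of $x_I$ and $y_I$ have Euclidean norm at most $Q^{-0.45|I|}$. Hence $|\E\,\chi(\sum_es_e\,x_e\cdot y_e)|\le Q^{-0.4|I|}$. By Fourier inversion, every $v\in\F^J$ satisfies
\begin{equation}\label{eq:uniform}
w^{|J|}\,\PP(G_J(x,y)=v)\le\left(1+wQ^{-0.4}\right)^{|J|}\le\left(1+\frac1{2Nw}\right)^N\le1+\frac1w .
\end{equation}
Since $\Omega$ is spread, this proves (a).

For (b), we prove a more general claim. Let $J\subseteq[N]$ and $v\in\F^{[N]\setminus J}$. Let $x$ and $y$ be independent and uniform on nonempty sets $\cA,\cB\subseteq\Sigma^J$. Then
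\begin{equation}\label{eq:induct}
\E f(v,G_J(x,y))\le\theta+\frac{1+\Psi}{w},\qquad\text{where}\quad\Psi=N-|J|+\ln\frac{Q^{2|J|}}{|\cA||\cB|}.
\end{equation}
Statement (b) is the case $J=[N]$. We use induction on $|J|+|\cA|+|\cB|$.

If both sets are spread, which includes the case $J=\emptyset$, then Eq.~\eqref{eq:uniform} bounds the left side by $\E[f(z)\mid z_{[N]\setminus J}=v]+1/w$. The claim follows because $f$ is $\theta$-capped and $\Psi\ge N-|J|$.

Otherwise, we may assume by symmetry that $\sigma=\PP(x_I=\bar x)>Q^{-0.9|I|}$ for some nonempty $I\subseteq J$ and some $\bar x$. We split into the following cases, each of which is a smaller instance of~\eqref{eq:induct}.
\begin{itemize}
\item With probability $1-\sigma$, we have $x_I\ne\bar x$. We shrink $\cA$ accordingly, and $\Psi$ grows by $\ln\frac1{1-\sigma}$.
\item For each $\bar y\in\Sigma^I$, we have $x_I=\bar x$ and $y_I=\bar y$ with probability $\sigma\sigma_{\bar y}$, where $\sigma_{\bar y}=\PP(y_I=\bar y)$. The coordinates of $G_J$ in $I$ are then constant, and we remove $I$ from $J$. This changes $\Psi$ by
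\[
|I|+\ln(1/\sigma)+\ln(1/\sigma_{\bar y})-2|I|\ln Q .
\]
\end{itemize}
The entropy $\sum_{\bar y}\sigma_{\bar y}\ln(1/\sigma_{\bar y})$ is at most $|I|\ln Q$. So the change in the second item, averaged over $\bar y$, is at most $|I|-0.1|I|\ln Q\le-1$. The expected change of $\Psi$ over all cases is thus at most $(1-\sigma)\ln\frac1{1-\sigma}-\sigma\le0$. Averaging the induction hypothesis over the cases of positive probability proves~\eqref{eq:induct}.
\end{proof}

\subsection{Tiles in the Sampled Matrix}
Given $f\colon\F^N\to[0,1]$, write $\Phi(x,y)=f(G(x,y))$. Draw column labels $x_1,\dots,x_n$ and row labels $y_1,\dots,y_n$ independently and uniformly from $\Omega$. Given the labels, let the entries $D_{ji}$ be independent Bernoulli variables with means $\Phi(x_i,y_j)$. We say that $D$ is \emph{sampled from $f$}.

\begin{lemma}\label{lem:sample}
Let $\theta,\xi>0$ with $\theta+\xi<1$, let $\zeta=\xi^{-1}\ln n$, and let $w\ge\zeta^7$. If $D$ is sampled from a $\theta$-capped function, then with probability $1-o(1)$ it is $(\theta+\xi)$-flat and
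\[
\eta(D),\ \eta(D^\top)\le(\theta+\xi)^2n+\sqrt{2n\ln n}.
\]
The $o(1)$ term tends to zero as $n\to\infty$, uniformly in all other parameters.
\end{lemma}
\begin{proof}
Put $\theta_1=\theta+\xi/3$, $\theta_2=\theta+2\xi/3$, $k=w\xi/3-1$ and $\ell=\lceil\zeta^3\rceil$. Since $\zeta\ge\max\{\ln n,1/\xi\}$, we have $k\ge\zeta^6/3-1$, whereas $\ell\ln(n+1)$ and $\ell\ln(3/\xi)$ are $O(\zeta^4)$.

\emph{Small sets of columns.} By Lemma~\ref{lem:lift}(b), the mean of $\Phi$ is at most $\theta_1$ on every rectangle of probability at least $e^{-k}$. Therefore every rectangle satisfies $\E[(\Phi-\theta_1)1_{\cA\times\cB}]\le e^{-k}$. Any $\psi\colon\Omega\to[0,1]$ is an average of indicator functions. Taking for $\cA$ the set on which the inner expectation below is positive, we obtain
\begin{equation}\label{eq:pospart}
\E_x\left(\E_y\left[(\Phi(x,y)-\theta_1)\psi(y)\right]\right)_+\le e^{-k}.
\end{equation}
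For a set $B$ of columns, let $s_B=\E_y\prod_{i\in B}\Phi(x_i,y)$, with $s_\emptyset=1$. If $i$ is the largest element of $B$, then the product over $B\setminus\{i\}$ is independent of $x_i$. Using this product as $\psi$ in~\eqref{eq:pospart}, Markov's inequality shows that
\[
s_B\le\theta_1s_{B\setminus\{i\}}+e^{-k/2}
\]
fails with probability at most $e^{-k/2}$. There are at most $(n+1)^\ell=o(e^{k/2})$ sets $B$ of size at most $\ell$. Hence, with probability $1-o(1)$, all sets with $1\le|B|\le\ell$ satisfy
\begin{equation}\label{eq:moments}
s_B\le\theta_1^{|B|}+\ell e^{-k/2}\le\theta_1^{|B|}+(\xi/3)^\ell\le\theta_2^{|B|}.
\end{equation}

\emph{Thin tiles.} Fix column labels which satisfy~\eqref{eq:moments}. The rows of $D$ are then independent. For $|B|=b\le\ell$ and $\beta\ge0$, every row $j$ satisfies
\[
\E\exp\Big(\beta\sum_{i\in B}D_{ji}\Big)=\sum_{B'\subseteq B}(e^\beta-1)^{|B'|}s_{B'}\le\left(1+(e^\beta-1)\theta_2\right)^b .
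\]
So the number of ones in a tile $A\times B$ obeys the Chernoff bound for $ab$ independent Bernoulli variables with parameter $\theta_2$. That is, $\PP(ab\kl_+(\delta,\theta_2)>v)\le e^{-v}$ for $v>0$. By the union bound, all tiles with $b\le\ell$ satisfy~\eqref{eq:flat} with parameter $\theta_2$, except with probability $1/n$.

Furthermore, the inner product of two distinct columns is binomial with mean at most $\theta_2^2n$. By Hoeffding's inequality, it exceeds its mean by $\sqrt{2n\ln n}$ with probability at most $n^{-4}$. A union bound gives the claim on $\eta(D)$. Since $\Phi$ is symmetric, the same arguments cover $\eta(D^\top)$ and the tiles with $a\le\ell$.

\emph{Thick tiles.} By averaging, a tile with $a,b>\ell$ and density $\delta$ contains an $\ell\times\ell$ tile of density at least $\delta$. The bound for thin tiles gives $2\ell^2(\delta-\theta_2)_+^2\le(2\ell+3)\ln n$. For large $n$, this implies $\delta\le\theta_2+\xi/3=\theta+\xi$, and thus $\kl_+(\delta,\theta+\xi)=0$.
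\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be the least power of two with $w\ge(\xi^{-1}\ln n)^7$. Take $f$ from Lemma~\ref{lem:function} with $\alpha=\eps/4$, and sample $D$ from $f$. Set $M_{ji}=1$ if and only if $Z(G(x_i,y_j))\ge h$. Then $D\le M$.

For every set $I$ of $h$ variables from one group, and every $\bar x\in\Sigma^I$, consider the tile
\[
\{j:\ \bar x_e\cdot(y_j)_e=0\text{ for all }e\in I\}\ \times\ \{i:\ (x_i)_I=\bar x\}.
\]
The union of these tiles is exactly $M$. Their number is at most $(NQ)^h=\exp(O(\ln^2w))$, because $N$ and $Q$ are $w^{O(1)}$ and $h=O(\ln w)$. This is the rank bound in (i).

The matrices $D$ and $M$ differ only where $Z>h$. Lemmas~\ref{lem:function} and~\ref{lem:lift}(a) therefore give $\E|M-D|\le2\alpha n^2=\eps n^2/2$. By Lemma~\ref{lem:lift}(a), the law of $G(x,y)$ is within total variation distance $1/w$ of the uniform law. So the expected density of $D$ is within $2/w\le\xi$ of $p$. Both $|D|$ and $|M-D|$ are sums of $n^2$ indicators, and two indicators are independent unless they share a row or a column. Both sums thus have variance at most $n^3$. By Chebyshev's inequality, both are within $n^{5/3}$ of their means with probability $1-o(1)$. This proves (i) and (ii).

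Finally, $\overline D$ is sampled from $1-f$. Lemma~\ref{lem:sample}, applied to $f$ and to $1-f$, yields (iii) and (iv), since $\alpha+\xi\le\eps$. All four properties hold simultaneously with probability $1-o(1)$.
\end{proof}

\section{Theoretical Comparison of Factorization Principles}\label{sec:compare}
We now determine how much is lost when the Boolean error is replaced by a simpler criterion. In the next two corollaries, $p$ and $\eps$ are fixed, $n$ is large, and $D$ is the matrix of Theorem~\ref{thm:main} with $\xi=1/\ln n$. It has $(p+o(1))n^2$ ones and a factorization of rank $r=(\ln n)^{O(\ln\ln n)}$ with error at most $\eps n^2$.

\begin{corollary}\label{cor:tests}
\begin{enumerate}[(a)]
\item Fix $\vartheta>p$. Every factorization of $D$ into $k$ tiles of density at least $\vartheta$ has error at least $|D|-2kn/(\vartheta-p)^2$.
\item For fixed $\hat p$ and $t$ with $\hat p+t>p$, the density test accepts no tile of $D$, at any level $q<1$. For fixed $\hat p>p$, the coherence test accepts no tile either.
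\end{enumerate}
\end{corollary}
\begin{proof}
By Eq.~\eqref{eq:flat2}, a tile of density at least $\vartheta$ has area at most $n/(\vartheta-p-\xi)^2\le2n/(\vartheta-p)^2$. This proves (a).

For (b), put $\vartheta=\hat p+t$ and $\mathcal E=\ln\left(\binom na\binom nb\right)$. An accepted tile satisfies $\delta>\vartheta$ and $2ab(\delta-\vartheta)^2>\mathcal E$. On the other hand, flatness and Pinsker's inequality give
\[
2ab(\delta-\vartheta)^2+2ab(\vartheta-p-\xi)^2\le2ab(\delta-p-\xi)^2\le\mathcal E+3\ln n .
\]
It follows that $ab=O(\ln n)$. Then $\binom na\ge(n/a)^a\ge n^{a/2}$, and likewise for $b$, so $2ab>\mathcal E\ge\frac12(a+b)\ln n$. This forces $\min\{a,b\}>\frac14\ln n$, which contradicts $ab=O(\ln n)$. The claim on coherence follows from Theorem~\ref{thm:main}(iv).
\end{proof}

For $p<1/2$, every minimizer of $L$ at rank $r$ has error at most $\eps n^2$, and yet its tiles of density at least $1/2$ cover only $n^{1+o(1)}$ entries. With dense tiles alone, any constant fraction of the ones costs rank $\Omega(n)$, the same order as listing the rows. A smaller noise estimate does not make the density test informative. If $\hat p+t<p-\eps$, then the flatness of $\overline D$ implies that~\eqref{eq:denstest} holds, at any fixed level, for \emph{every} tile whose sides exceed a sufficiently large multiple of $\ln n$.

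Optimization methods for BMF often replace the Boolean product by the ordinary product of nonnegative matrices~\cite{primp,hpm,elbmf}. The structure of $D$ is invisible to this objective as well.

\begin{corollary}\label{cor:nmf}
If $X$ and $Y$ are nonnegative real matrices with $k=o(n/\ln^2n)$ columns, then
\[
\|D-YX^\top\|^2\ge\left(p(1-p)-o(1)\right)n^2 .
\]
Up to $o(n^2)$, the right side is the error of the constant matrix $p\mathbf 1$.
\end{corollary}
\begin{proof}
Put $\theta=p+\xi$. By Eq.~\eqref{eq:flat2}, the entries of $D-\theta\mathbf 1$ on an $a\times b$ tile sum to at most $\sqrt{nab}$. A nonnegative vector $y$ is the integral, over $v>0$, of the indicators of its level sets $\{j:y_j>v\}$. If $y_{(1)}\ge\dots\ge y_{(n)}$ are its sorted entries, then the Cauchy--Schwarz inequality gives
\[
\int_0^\infty\sqrt{|\{j:y_j>v\}|}\,dv=\sum_{j=1}^ny_{(j)}\left(\sqrt j-\sqrt{j-1}\right)\le\|y\|\sqrt{1+\ln n}.
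\]
Hence $y^\top(D-\theta\mathbf 1)x\le\sqrt n\,(1+\ln n)\|x\|\|y\|$ for all nonnegative vectors $x$ and $y$.

Let $T=YX^\top$. Its $k$ outer products have nonnegative inner products with each other, so $\sum_s\|X_{\cdot s}\|^2\|Y_{\cdot s}\|^2\le\|T\|^2$. Summing over $s$ and using $\langle\mathbf 1,T\rangle\le n\|T\|$, we obtain
\[
\langle D,T\rangle\le R\,\|T\|,\qquad\text{where}\quad R=\theta n+\sqrt{kn}\,(1+\ln n)=(p+o(1))n .
\]
Therefore $\|D-T\|^2\ge|D|-2R\|T\|+\|T\|^2\ge|D|-R^2$.
\end{proof}

If the density of the data may be a small constant, then a single group of variables suffices and the rank becomes polylogarithmic. This determines the price of dense tiles up to a constant power of $r$ in the exponent. For the upper bound, we use a theorem of Bottesch, Gavinsky and Klauck~\cite[Theorem~17]{bgk}, which sharpens a result of Babai, Frankl and Simon~\cite{bfs}. It states that under every product distribution, disjointness of two subsets of $[r]$ has a deterministic two-party protocol with error probability at most $\eps$ and $O(\sqrt r\ln(1/\eps))$ bits of communication.

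\begin{theorem}\label{thm:price}
Let $\eps\in(0,1/2)$.
\begin{enumerate}[(a)]
\item There are $c',C>0$ such that, for all large $n$, some $D\in\{0,1\}^{n\times n}$ with $|D|\ge c'n^2$ has a factorization of rank $r\le(\ln n)^C$ and error at most $\eps|D|$, whereas covering half of its ones by tiles of density at least $2\eps$ requires $\Omega(n)\ge\Omega(\exp(r^{1/C}))$ tiles.
\item Let $\vartheta\in[1/2,1)$. If $D\in\{0,1\}^{m\times n}$ has a factorization of rank $r$ with error at most $\eps mn$, then it has a factorization into $\exp(O(\sqrt r\ln(1/\eps)))$ disjoint tiles of density at least $\vartheta$ with error at most $\frac{2\vartheta}{1-\vartheta}\,\eps mn$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:binom} with $\kappa=\eps/4$, and fix a constant $\lambda\ge\lambda_0$ with $e^{-c\lambda}\le\eps/4$. Put $H=\lceil8/\eps\rceil$, $h=H\lambda$ and $\xi=\eps/2$. Choose $w$ as in the proof of Theorem~\ref{thm:main}, and use one group of $N=\lambda w$ variables. Let $f$ be the indicator of $Z=h$. By Lemma~\ref{lem:binom}(a), it is $(\eps/2)$-capped.

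Sample $D$ from $f$, and define $M$ as before. The Boolean rank of $M$ is at most $(NQ)^h=(\ln n)^{O(1)}$. By Lemma~\ref{lem:binom}(b), the probability $\nu=\PP(Z=h)$ is bounded below by a positive constant, and $\PP(Z>h)\le\eps\nu/2$. As before, Lemma~\ref{lem:lift}(a) and Chebyshev's inequality give, with probability $1-o(1)$,
\[
|D|=(\nu+o(1))n^2\qquad\text{and}\qquad|M-D|\le(\eps\nu/2+o(1))n^2\le\eps|D| .
\]
By Lemma~\ref{lem:sample}, $D$ is $\eps$-flat with probability $1-o(1)$. By Eq.~\eqref{eq:flat2}, every tile of density at least $2\eps$ then has area at most $n/\eps^2$.

(b) The entry $(Y\odot X^\top)_{ji}$ is zero if and only if row $j$ of $Y$ and row $i$ of $X$ indicate disjoint subsets of $[r]$. A uniformly random entry induces a product distribution on these subsets. The protocol quoted above therefore partitions the matrix into $\exp(O(\sqrt r\ln(1/\eps)))$ rectangles. Its output is constant on each rectangle and differs from $D$ in at most $2\eps mn$ entries.

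Keep the rectangles of density at least $\vartheta$. On a rectangle of density $\delta$, the output of the protocol differs from $D$ on a fraction of at least $\min\{\delta,1-\delta\}$. Our factorization errs on a fraction $1-\delta$ if $\delta\ge\vartheta$, and on a fraction $\delta$ otherwise. In both cases this is at most $\frac\vartheta{1-\vartheta}\min\{\delta,1-\delta\}$.
\end{proof}

Corollary~\ref{cor:nmf} uses nonnegativity, and it does not apply to the singular value decomposition. At a polynomial rank, shared mistakes also defeat arbitrary real factors. Recall that a matching in a graph is \emph{induced} if the graph has no other edges between its vertices. Alon, Moitra and Sudakov~\cite[Theorem~2.6]{ams} show the following. For every $\eps>0$ there is $\gamma\in(0,1)$ such that, for all large $N$, some graph on $N$ vertices misses at most $N^{2-\gamma}$ edges and is the union of at most $N^{1+\eps}$ induced matchings. (They treat the even powers of a constant. Other values of $N$ follow by deleting vertices.)

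\begin{theorem}\label{thm:hadamard}
For every $\eps>0$ there is $\gamma'>0$ such that the following holds for all large $n=4^k$. Let $D$ be the $n\times n$ matrix of inner products modulo two on $\{0,1\}^{2k}$. Then $D$ has a Boolean factorization of rank at most $n^{1/2+\eps}$ with error at most $n^{2-\gamma'}$. Every real matrix $T$ of rank $o(n)$ satisfies $\|D-T\|^2\ge(1/4-o(1))n^2$.
\end{theorem}
\begin{proof}
Let $N=2^k$. Index the rows by pairs $(u,v)$ and the columns by pairs $(u',v')$ of vectors in $\F_2^k$, in such a way that the entry is $v\cdot u'+u\cdot v'$. Take the graph above on the vertex set $\F_2^k$. For each of its matchings, let $V$ be the set of matched vertices and let $\pi(u)$ be the partner of $u\in V$. For $s\in\F_2$, form the tile
\[
\{(u,v):u\in V,\ v\cdot\pi(u)=s\}\ \times\ \{(u',v'):u'\in V,\ \pi(u')\cdot v'=1+s\}.
\]
There are at most $2N^{1+\eps}\le n^{1/2+\eps}$ tiles.

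Suppose that $u$ and $u'$ are adjacent. Then some matching contains both vertices. Every such matching is induced, and so it has $\pi(u)=u'$ and $\pi(u')=u$. Hence the entry is covered if and only if $v\cdot u'+u\cdot v'=1$. The remaining entries number at most $(2N^{2-\gamma}+N)N^2\le n^{2-\gamma/3}$.

Finally, $\mathbf 1-2D$ is a Hadamard matrix, so all its singular values equal $\sqrt n$. The Eckart--Young theorem, applied to the approximation $\mathbf 1-2T$, gives $4\|D-T\|^2\ge n(n-\operatorname{rank}T-1)$.
\end{proof}

\section{Algorithmic FDR Control under Overlap}\label{sec:alg}
The preceding results show that a tile has to be judged in the context of the other tiles. The lemma of~\cite{hpm} on minimizers suggests how to do this.

\begin{Definition}[exclusive area]
The \emph{exclusive area} $U_s$ of the $s$-th tile of a factorization is the set of its entries which no other tile covers. Its \emph{gain} is $g_s=\sum_{(j,i)\in U_s}(2D_{ji}-1)$. Given the underlying matrix $M$ and $t\in[0,1)$, the tile is \emph{false} if $M$ has at most $t|U_s|$ ones on $U_s$.
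\end{Definition}

Deleting the $s$-th tile increases the error by exactly $g_s$. For $t=0$, which is the value adopted in~\cite{hpm}, every false discovery in the sense of Sec.~\ref{sec:background} is also false in this sense. A tile which only repeats other tiles is now false as well.

We assume that $M\in\{0,1\}^{m\times n}$ is an arbitrary fixed matrix, and that
\begin{equation}\label{eq:model}
D\le M\vee N_+,\qquad\PP(N_+\text{ equals one on all of }S)\le\hat p^{|S|}\quad\text{for every set }S\text{ of entries}.
\end{equation}
This includes independent positive noise with unequal rates of at most $\hat p$. The negative noise is arbitrary and may depend on $N_+$. We require $0<\rho<1/2$, where $\rho=t+(1-t)\hat p$.

\begin{algorithm}[t]
\caption{Pruning by exclusive gain}\label{alg:prune}
\begin{algorithmic}[1]
\Function{Prune}{$D,X,Y;\hat p,t,q$}
\State $\rho\gets t+(1-t)\hat p$,\quad $\beta\gets\ln((1-\rho)/\rho)$
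\State $\tau\gets(m+n+2)\ln2\,/\,(\beta q)$
\While{some tile has gain $g_s<\tau$}
\State delete one such tile and recompute the gains
\EndWhile
\State \textbf{return} the remaining tiles
\EndFunction
\end{algorithmic}
\end{algorithm}

The difficulty is that one exclusive area depends on all tiles of the factorization. A union bound for a single tile would thus have to pay for all of them. However, exclusive areas are disjoint. We can therefore test the false tiles together and divide the cost of the union bound by the number of tiles. This gives a bound on the \emph{proportion} of false tiles, and it leads to Algorithm~\ref{alg:prune}.

\begin{theorem}\label{thm:fdr}
Assume~\eqref{eq:model}, and let $(X,Y)$ be a factorization of rank $r$ which may depend on the data in any way. Suppose that \textsc{Prune} returns $R$ tiles, of which $V$ are false in the returned factorization. Then
\[
\E\left(\frac V{\max\{R,1\}}\right)\le q ,
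\]
and the error of the returned factorization is at most $L(X,Y)+r\tau$.
\end{theorem}
\begin{proof}
Every deletion increases the error by less than $\tau$, which proves the second claim.

Let $S$ be a fixed set of entries of which a fraction $t'\le t$ are ones of $M$, and put $g(S)=\sum_S(2D_{ji}-1)$. At a zero of $M$, we have $e^{\beta(2D_{ji}-1)}\le e^{-\beta}+(e^\beta-e^{-\beta})(N_+)_{ji}$. We expand the product of these terms and apply~\eqref{eq:model}. Together with the inequality of arithmetic and geometric means, this yields
\begin{equation}\label{eq:evalue}
\E e^{\beta g(S)}\le e^{\beta t'|S|}\left(\hat pe^\beta+(1-\hat p)e^{-\beta}\right)^{(1-t')|S|}\le\left(\rho e^\beta+(1-\rho)e^{-\beta}\right)^{|S|}=1 .
\end{equation}

For a fixed factorization $\mathcal F$ with $k\ge1$ tiles, let $S(\mathcal F)$ be the union of the exclusive areas of its false tiles. This set does not depend on the noise. Since the union is disjoint, Eq.~\eqref{eq:evalue} applies to it. Let $\Gamma$ be the supremum of $\beta g(S(\mathcal F))_+/k$ over all $k\ge1$ and all $\mathcal F$. There are $2^{k(m+n)}$ factorizations with $k$ tiles. By Markov's inequality and the union bound,
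\[
\PP\left(\Gamma>(m+n)\ln2+v\right)\le\sum_{k\ge1}e^{-kv}=\frac1{e^v-1}\qquad(v>0).
\]
Since $\int_0^\infty\min\{1,(e^v-1)^{-1}\}\,dv=2\ln2$, we obtain $\E\Gamma\le(m+n+2)\ln2=\beta\tau q$.

In the returned factorization, every tile has gain at least $\tau$. Therefore $\beta\tau V/\max\{R,1\}\le\Gamma$, and the first claim follows.
\end{proof}

The matrices of Theorem~\ref{thm:main} satisfy~\eqref{eq:model} with $N_+=0$. For $\xi=1/\ln n$, pruning the factorization of $M$ leaves an error of at most $(\eps+o(1))n^2$. The tests in Corollary~\ref{cor:tests}(b) delete this factorization entirely.

For fixed $\hat p$ and $t$, the loss in Theorem~\ref{thm:fdr} is $O(r(m+n)/q)$. We conclude by showing that this order is necessary. A \emph{filter} is any rule, possibly randomized, which receives $(D,X,Y)$ and selects a subset of the tiles. By transposition, it suffices to consider $m\le n$.

\begin{theorem}\label{thm:fdrlower}
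Let $0<q\le\hat p/4$ and $\omega=\lfloor\hat p/(4q)\rfloor$. Suppose that $r\ge2\omega$ and $r\omega\le m\le n$. For every filter which has the FDR guarantee of Theorem~\ref{thm:fdr}, there are an instance of~\eqref{eq:model} with Bernoulli noise $N_+$ and a data-dependent factorization of rank at most $r$ on which the filter increases the expected error by at least
\[
\frac{\hat p^2}{64}\cdot\frac{rn}{q}.
\]
\end{theorem}
\begin{proof}
Put $h=\omega\lfloor r/(2\omega)\rfloor$, so that $r/4\le h\le r/2$. For each pair $(l,u)\in[\omega]\times[h]$, reserve one \emph{main} row and one \emph{spare} row. We call $l$ the layer of these rows. Let $B$ be an $h\times n$ Bernoulli matrix with parameter $\hat p$. In $D$, the main row $(l,u)$ equals $B_{u\cdot}$, the spare row $(l,u)$ is its complement, and all other rows are zero.

The factorization has $2h$ tiles. Split the main rows of each layer into blocks of $\omega$ rows. Each block forms a \emph{suspect} tile with all columns, and there are $h$ such tiles. For each $u\in[h]$, a \emph{masking} tile consists of the $2\omega$ main and spare rows with index $u$ and the columns where $B_{u\cdot}$ is zero.

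In scenario $l\in[\omega]$, let $M$ be zero on the main rows of layer $l$ and one elsewhere. Let $N_+$ be a Bernoulli matrix with parameter $\hat p$ whose restriction to these rows is $B$. Then~\eqref{eq:model} holds. The input of the filter has the same distribution in all scenarios.

Let $S_l$ be the number of suspect tiles of layer $l$ which the filter keeps. In scenario $l$, all of them are false, whichever other tiles are kept. Since at most $2h$ tiles are returned, FDR control implies $\E S_l\le2hq$. The total $S=\sum_lS_l$ thus satisfies $\E S\le2h\omega q\le h\hat p/2$.

The error of the given factorization is $\omega|\overline B|$. Every selection of tiles incurs this error too. Indeed, if the masking tile $u$ is kept, then it covers $\omega|\overline B_{u\cdot}|$ zeros in the main rows, and if it is deleted, then equally many ones in the spare rows are uncovered. In addition, all ones of the deleted suspect tiles are uncovered. The error therefore increases by at least $\omega|B|-S\omega n$. The expectation of this quantity is at least $\omega h\hat pn/2$. The claim follows from $\omega\ge\hat p/(8q)$ and $h\ge r/4$.
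\end{proof}

\section{Related Work}\label{sec:related}
The FDR formulation for BMF, the density and coherence tests, and the lemma on the exclusive areas of minimizers are due to Hess, Piatkowski and Morik~\cite{hpm}. Tiles which contain only ones are used in database tiling~\cite{geerts} and in from-below factorization~\cite{belohlavek}, and Corollary~\ref{cor:tests}(a) applies to both. It does not apply to algorithms which score a new tile only on the area that is still uncovered, such as \textsc{Asso}~\cite{asso}. Selecting tiles by their contribution to a description length goes back at least to Miettinen and Vreeken~\cite{mdl}. The passage from a union bound to FDR control is in the spirit of Occam's hammer of Blanchard and Fleuret~\cite{hammer}. In Theorem~\ref{thm:fdr}, the hypothesis attached to a tile depends on the other selected tiles.

In communication complexity, approximation by a union of few rectangles defines the Arthur--Merlin model~\cite{bfs}, and the absence of large dense rectangles is known as a corruption bound. Klauck~\cite{klauck} separated Arthur--Merlin communication from the discrepancy bound, and hence from corruption, by a partial function; see also~\cite{zam,glmwz}. These are the closest predecessors of Theorem~\ref{thm:main}. They measure the error under a specially chosen joint distribution on rows and columns, whereas the BMF error weights all entries equally. This distinction matters. For instance, Theorem~\ref{thm:price}(b) relies on the independence of the row and the column. We are not aware of an earlier separation under the uniform distribution. Gavinsky~\cite{gavinsky} points out that rectangles which approximate a function of low discrepancy must overlap most heavily on wrongly covered entries, and our construction realizes this pattern of overlap.

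Huang, Ivanov and Viola~\cite{hiv} compute one-sided affine extractors by small disjunctions of affine subspaces, a model studied by Cohen and Shinkar~\cite{cs}. A function which is represented exactly in this way equals one on each of these subspaces. An upper bound on all densities, as in Theorem~\ref{thm:main}, requires approximation. Among our tools, the independent groups in Lemma~\ref{lem:function} are modeled on the tribes function of Ben-Or and Linial~\cite{tribes}. Lemma~\ref{lem:lift} adapts~\cite{glmwz,gpw}, and deriving Chernoff bounds from product moments is a device of Panconesi and Srinivasan~\cite{ps}.

Alman and Williams~\cite{aw} show that changing few entries lowers the real rank of the Walsh--Hadamard matrix. The changes need not be bounded, and the result is not a Boolean factorization. A recent preprint~\cite{ippp} gives lower and upper bounds for the same matrix in a model with signed votes. Theorem~\ref{thm:hadamard} uses only unions of tiles. Its combinatorial core is the construction of~\cite{ams}.

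\section{Conclusions}\label{sec:conclusion}
An accurate Boolean factorization of very small rank need not contain any significant tile. Requiring dense tiles can raise the rank from $r$ to $\exp(r^{\Theta(1)})$, and the nonnegative relaxation can miss the structure altogether. These losses are not inherent in false discovery control. Testing exclusive areas controls the FDR at an additive cost of order $r(m+n)/q$, and no filter does better in the worst case.

The separations are asymptotic worst-case statements, and we have not optimized their constants. They need errors which concentrate where tiles overlap. If a Boolean product is perturbed by uniform negative noise of small rate, then its large tiles remain dense. Also, Algorithm~\ref{alg:prune} validates a given factorization and does not find one.

Two questions remain open. Can the rank in Theorem~\ref{thm:main} be made polylogarithmic at every density? And can an efficient algorithm find factorizations whose quality is not visible in any single tile?

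\end{document}
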